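# Exact Sampling Limits for the Wasserstein Term in the Four-Term OOD Transfer Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawada's four-term transfer bound for Fourier Neural Operators measures distribution shift by a Wasserstein distance, and its empirical proxy reports a large shift even when there is none. We determine how far any method can repair this. Let $w(n)$ be the expected Wasserstein-1 distance between the source law and its $n$-point empirical measure. For every source on a compact metric space, uniformly over targets, the best estimation error is $w(n)/2$, and the smallest shift detectable with a known source is $w(n^2)$. Both statements hold up to an arbitrarily small power of $n$ inside $w$ and a polynomially small remainder. For Gaussian fields with power-law spectrum, conditioned on a Sobolev ball, we compute $w(n)$ with its leading constant. Both limits are then asymptotically exact, and the PCA proxy has asymptotically at least twice the optimal error for every choice of dimension. Over all laws on a Sobolev ball, the normalized minimax constant converges, as smoothness grows, to the exponential rate of optimal sphere packings.

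## 1 Introduction

Kawada bounds the transfer error of a Fourier Neural Operator (FNO) by four channels: statistical complexity, discretization, distribution shift, and aliasing. The shift channel is $C_3W_{1,d}(\mu,\nu)$, where $\mu$ is the source law and $\nu$ the target law. To identify the dominant channel, one must evaluate this term from data.

That step fails in Setting A of the same paper. Source and target come from one Gaussian random field, yet the PCA-projected proxy reports a shift of about $1.47$. We ask how much of this failure belongs to the proxy and how much to the Wasserstein term itself.

The answer depends on one function, the *noise floor* $w_\mu(n)=\mathbb E\,W_1(\mu,\mu_n)$. Consider a Gaussian field with eigenvalues $\lambda_j\sim\Lambda j^{-1-r}$, conditioned on a Sobolev ball. In the worst case over targets, and up to factors $1+o(1)$:

(i) the floor is $\kappa(\log n)^{-r/2}$, with $\kappa$ explicit,

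(ii) the PCA proxy errs by at least the floor,

(iii) the best estimator errs by half the floor, and

(iv) the best test that knows the source has detection radius $2^{-r/2}$ times the floor.

Constants matter at logarithmic rates. Halving the floor requires replacing $n$ by $n^{2^{2/r}}$.

The main device for obtaining exact constants is to compare the target with random codebooks drawn from the source. A fixed partition pays its approximation error twice, once for each law. Random codebooks average to the source, so convexity removes the second payment.

**Contributions.**

(C1) Two-sided finite-sample bounds for estimating and detecting shift, for every source on a compact metric space (Theorems 1 and 2).

(C2) The exact floor for conditioned power-law Gaussian fields, including their joint laws with Darcy labels, and a lower bound for the PCA proxy (Theorem 3, Proposition 1).

(C3) A characterization of the worst-case risk on a Sobolev ball by packing distances, with a sphere-packing limit for its constant (Theorem 4).

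## 2 Related Work and Gap Positioning

Table 1 places our results next to the closest work we know.

Table 1: ✓ = provided; — = not provided.

| Reference | Quantity | Beyond $\mathbb R^m$ | Leading constant |
|---|---|---|---|
| Liang (2019); Niles-Weed & Rigollet (2022) | Estimation risk | — | — |
| Do Ba et al. (2011); Deng et al. (2017) | Testing complexity | ✓ | — |
| Boissard & Le Gouic (2014); Lei (2020) | Noise floor | ✓ | — |
| Dereich (2003); Luschgy & Pagès (2004) | Quantization error | ✓ | ✓ |
| **This work** | Risk, testing radius, floor | ✓ | ✓ (Assumption 1) |

In finite dimension, the estimation results in the first row are sharp up to logarithms. Deng et al. obtain nearly instance-optimal identity tests under a doubling condition. Tran & Schreuder (2025) treat the weaker sliced distance. For function-valued data, the third row bounds the order of the floor, which does not by itself limit other estimators of the distance. Quantization allows unequal weights on the codewords, and the optimal quantization constant differs from ours.

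We use several established ideas:

- Moment matching under Poisson sampling follows Valiant & Valiant (2011) and Wu & Yang (2019).
- Collision counting is due to Goldreich & Ron (2000), and reduction to uniformity appears in Goldreich (2016).
- Control of plug-in error by the simpler of two laws is the theme of Hundrieser et al. (2024). Papp & Sherlock (2022) center the plug-in estimator by subtracting a same-law distance. Our estimator subtracts half of one.
- The Gaussian calculation combines soft covering (Cuff, 2013), output-constrained source coding (Saldi et al., 2015), and the Gaussian entropic coupling (Janati et al., 2020).
- Averaging arguments that relate finite codes to packings are classical; see Cohn & Zhao (2014).

## 3 Setup

Let $(\mathcal Z,d)$ be a compact metric space of diameter $D>0$, and let $W_1$ be its Wasserstein-1 distance. Two choices are relevant to the transfer bound. The first is the input ball
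$$\mathcal B=\Big\{a:\mathbb T^2\to\mathbb R\ :\ \sum_{k\in\mathbb Z^2}(1+|k|^2)^s|\hat a(k)|^2\le B_x^2\Big\},\qquad s>1,$$
with the $L^2$ metric. The proxy operates on this space. The second is the product of $\mathcal B$ with an $L^2$-compact set containing the labels, with metric $\|a-a'\|_{L^2}+\|u-u'\|_{L^2}$. This gives Kawada's $W_{1,d}$.

We observe $n\ge2$ independent draws from each of $\mu$ and $\nu$, with empirical measures $\mu_n$ and $\nu_n$. Procedures may be randomized. Non-integer arguments of $w_\mu$ and $p$ below are rounded up.

**Notation summary.**

| Symbol | Meaning |
|---|---|
| $w_\mu(n)$ | Noise floor $\mathbb E\,W_1(\mu,\mu_n)$ |
| $\mathcal R_n(\mu)$ | $\inf_T\sup_\nu\mathbb E\lvert T-W_1(\mu,\nu)\rvert$, where the estimator $T$ may depend on $\mu$ |
| $\mathcal M_n$ | $\inf_T\sup_{\mu,\nu}\mathbb E\lvert T-W_1(\mu,\nu)\rvert$, where $T$ sees only the samples |
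| $\mathcal T_n(\mu)$ | Detection radius, defined below |
| $p(M)$ | Largest possible minimum distance among $M$ points of $\mathcal Z$ |

**Tests and certificates.** Fix $\delta\in(0,1/2)$ and suppose $\mu$ is known. The radius $\mathcal T_n(\mu)$ is the infimum of $\varepsilon$ for which some test of $\nu=\mu$ against $W_1(\mu,\nu)\ge\varepsilon$ has both error probabilities at most $\delta$. A *certificate* is a statistic $U$ with $\mathbb P_\nu(U\ge W_1(\mu,\nu))\ge1-\delta$ for every $\nu$.

**The half-corrected estimator.** Let $\mu^{(1)},\mu^{(2)}$ be the empirical measures of two disjoint blocks of $\lfloor n/2\rfloor$ source points. Set
$$\widehat W=W_1(\mu_n,\nu_n)-\tfrac12W_1(\mu^{(1)},\mu^{(2)}).$$

**Assumption 1** (Gaussian source).

(G1) *$\gamma$ is a centered Gaussian measure on $L^2(\mathbb T^2)$. Its covariance has a complete eigenbasis with positive eigenvalues $\lambda_j\sim\Lambda j^{-1-r}$, where $r>s$.*

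(G2) *$\mu=\gamma(\cdot\mid\mathcal S)$ for a Borel set $\mathcal S\subset\frac12\mathcal B$ with $\gamma(\mathcal S)>0$.*

The Matérn covariance $\sigma^2(\tau^2-\Delta)^{-1-r}$ qualifies, with $\Lambda=\sigma^2(4\pi)^{-1-r}$ and $\mathcal S=\frac12\mathcal B$. Conditioning enforces the input bound in Kawada's assumption (S1). The factor $\frac12$ is used only in Proposition 1.

## 4 Main Theorems

**Theorem 1** (Estimating the shift term). *For $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for every compact $\mathcal Z$, every $\mu$, and every $n\ge2$,*
$$\tfrac12w_\mu(n^{1+\eta})-CDn^{-\eta/2}\le\mathcal R_n(\mu)\le\sup_\nu\mathbb E\big|\widehat W-W_1(\mu,\nu)\big|\le\tfrac12w_\mu(n^{1-\eta})+CDn^{-\eta/2}.$$

The lower bound applies to estimators that know the source, whereas $\widehat W$ uses only samples.

**Theorem 2** (Detecting and certifying shift). *For $\eta\in(0,1)$ there is $C=C(\eta,\delta)$ with the following properties. For any compact $\mathcal Z$, known source $\mu$, and $n\ge2$, put*
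$$u_-=w_\mu(n^{2+\eta})-CDn^{-\eta/8},\qquad u_+=w_\mu(n^{2-\eta})+CDn^{-\eta/8}.$$

*(a) Some certificate satisfies $U\le u_+$ with probability at least $1-\delta$ when $\nu=\mu$.*

*(b) Every certificate satisfies $U\ge u_-$ with probability at least $1-\delta-n^{-\eta}$ when $\nu=\mu$.*

*(c) $u_-\le\mathcal T_n(\mu)\le u_+$.*

**Remark 1.** The targets in both lower bounds are supported within the support of $\mu$. They obey the same Sobolev bounds and the same labeling map as the source.

**Theorem 3** (Gaussian noise floor). *Under Assumption 1, on $\mathcal Z=\mathcal B$,*
$$w_\mu(n)\sim\kappa(\log n)^{-r/2},\qquad\kappa^2=\frac{2\Lambda}{r}A_r^{1+r},\qquad A_r=\frac12\,\mathrm{Beta}\Big(1-\frac1{2(1+r)},\frac1{1+r}\Big).$$
*The same asymptotic holds for the joint law of $(a,G^\star(a))$ if, for some compact $\mathcal H\subset L^2$,*
$$\|G^\star(a)-G^\star(a')\|_{L^2}\le\sup_{h\in\mathcal H}|\langle a-a',h\rangle|\qquad(a,a'\in\mathcal B).\tag{1}$$

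Appendix D verifies (1) for the periodic Darcy map with log-permeability $a$. Substituting Theorem 3 into Theorems 1 and 2, and letting $\eta\downarrow0$ after $n\to\infty$, gives exact limits.

**Corollary 1** (Exact constants). *In either setting of Theorem 3,*
$$\mathcal R_n(\mu)\sim\tfrac12\kappa(\log n)^{-r/2},\qquad\mathcal T_n(\mu)\sim2^{-r/2}\kappa(\log n)^{-r/2}.$$
*The estimator $\widehat W$ attains the first limit.*

We now take the worst case over sources. Let $\Delta_m$ be the optimal sphere-packing density in $\mathbb R^m$, and let $\Theta=\limsup_m\Delta_m^{1/m}$.

**Theorem 4** (Worst-case source). *For every compact $\mathcal Z$ and $\eta\in(0,1)$, with $C=C(\eta)$,*
$$\tfrac12p(n^{1+\eta})-CDn^{-\eta/6}\le\mathcal M_n\le\tfrac12p(n^{1-\eta})+CDn^{-\eta/6}.\tag{2}$$
*For $\mathcal Z=\mathcal B$, put $\omega_n=B_x\big(\pi s/(2\log n)\big)^{s/2}$ and $c_s=\limsup_n\mathcal M_n/\omega_n$. Then $\mathcal M_n\asymp\omega_n$ as $n\to\infty$, and*
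$$c_s\ge\Theta\quad\text{for all }s>1,\qquad\lim_{s\to\infty}c_s=\Theta.$$

**Remark 2.** The classical bounds are $1/2\le\Theta\le2^{-0.599}$, the upper one due to Kabatiansky & Levenshtein (1978). To our knowledge $\Theta$ is unknown. A formula for all $c_s$ would determine it.

## 5 Proof Roadmap and Main Reduction

We use three standard facts:

- $W_1$ is jointly convex.
- $W_1\le D\cdot\mathrm{TV}$.
- A function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$ (Boucheron et al., 2013, Corollary 3.2).

Given a codebook $z_1,\dots,z_M$, disintegrating an optimal plan from $\mu$ to $M^{-1}\sum_i\delta_{z_i}$ gives an *assignment kernel* $T(x,i)$. It sends $\mu$ to the uniform law on $\{1,\dots,M\}$, and its mean displacement is the transport cost. We fix a version defined at every $x\in\mathcal Z$.

The following lemmas are proved in full in Appendices A–C.

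**Lemma 1** (Bias envelope). *Let $v(n)=\mathbb E\,W_1(\mu_n,\mu_n')$, with $\mu_n'$ an independent copy. Then $v$ is nonincreasing, and for $M\le n$,*
$$0\le\mathbb E\,W_1(\mu_n,\nu_n)-W_1(\mu,\nu)\le v(n),\qquad w_\mu(n)\le v(n)\le w_\mu(M)+\tfrac D2\sqrt{M/n}.$$

*Sketch.* Use a subsample of one empirical measure as a codebook for the other.

**Lemma 2** (Floor from a self-coupling). *Let $k:\mathcal Z^2\to[0,H]$ be symmetric, with $\int k(x,y)\mu(dy)\le1$ for $\mu$-almost every $x$ and $\iint k\,d\mu\,d\mu=1-\theta$. Then*
$$w_\mu(n)\le\iint d(x,y)k(x,y)\,\mu(dx)\mu(dy)+D\theta+D\sqrt{H/n}.$$

*Sketch.* Evaluate the kernel at the sample points and repair the marginals.

**Lemma 3** (Hidden shift). *For $\eta\in(0,1)$ and $n\ge n_0(\eta)$, there are two priors on $\nu$ whose induced laws of $n$ target draws differ by at most $C_\eta/n$ in total variation, and for which*
$$\mathbb E_0W_1(\mu,\nu)\le C_\eta Dn^{-\eta/2},\qquad\mathbb E_1W_1(\mu,\nu)\ge w_\mu(n^{1+\eta})-C_\eta Dn^{-\eta/2}.$$

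*Sketch.* One target is nearly $\mu$ and the other nearly an empirical measure. Heavier atoms of small total mass equalize their repetition statistics.

**Lemma 4** (Codebook certificate). *If $M\le n^2$ and $\xi:=4\big(\sqrt M/(n\delta)\big)^{1/2}\le1/2$, there is a certificate that, when $\nu=\mu$, satisfies with probability at least $1-\delta$*
$$U\le w_\mu(M)+D\big(\sqrt\xi+2/\sqrt{n\delta}+2/n\big).$$

*Sketch.* Measure the displacement to the assigned codeword and count collisions between assignments.

**Combination for Theorem 1.** Small $n$ is covered by enlarging $C$. Put $n'=\lfloor n/2\rfloor$. By Lemma 1, the bias of $\widehat W$ lies in
$$\big[-\tfrac12v(n'),\ v(n)-\tfrac12v(n')\big]\subset\big[-\tfrac12v(n'),\ \tfrac12v(n')\big].$$
Its standard deviation is $O(D/\sqrt n)$. Bounding $v(n')$ with $M=\lceil n^{1-\eta}\rceil$ proves the upper bound.

For the lower bound, clip any estimator to $[0,D]$ and let $R$ be its worst-case risk. Its means under the priors of Lemma 3 differ by at most $C_\eta D/n$. Hence
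$$\mathbb E_1W_1(\mu,\nu)-\mathbb E_0W_1(\mu,\nu)\le2R+C_\eta D/n,$$
which gives the claim. ∎

**Combination for Theorem 2.** Again we may assume $n$ is large, since $U=D$ is always a certificate. Part (a) is Lemma 4 with $M=\lceil n^{2-\eta}\rceil$. Rejecting when $U>u_+$ proves $\mathcal T_n(\mu)\le u_+$.

Now take the random target $\nu=\mu_M$ with $M=\lceil n^{2+\eta}\rceil$. The $n$ target draws use distinct indices except with probability $n^{-\eta}/2$. Conditionally on distinct indices, they are independent with law $\mu$. Moreover, $\operatorname{Var}W_1(\mu,\mu_M)\le D^2/(4M)$, so
$$W_1(\mu,\nu)\ge w_\mu(M)-Dn^{-1/2}\ge u_-$$
except with probability $n^{-\eta}/2$.

Consequently, an event that has probability at least $1-\delta$ under every target at distance at least $u_-$ has probability at least $1-\delta-n^{-\eta}$ under $\mu$. Applying this to $\{U\ge u_-\}$ proves (b). Applying it to the rejection event of a test proves $\mathcal T_n(\mu)\ge u_-$, because $1-\delta-n^{-\eta}>\delta$ for large $n$. ∎

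Theorems 3 and 4 use two different kernels in Lemma 2. Their proofs are in Appendices D and E.

## 6 Consequences for the Diagnostics

**The projected proxy.** Let $P_m$ project onto the top $m$ eigenvectors of the empirical source covariance. The empirical form of Kawada's proxy is $\widetilde W_m=W_1((P_m)_\#\mu_n,(P_m)_\#\nu_n)$.

**Proposition 1** (PCA cannot beat the floor). *Under Assumption 1, on $\mathcal Z=\mathcal B$,*
$$\liminf_{n\to\infty}\ \inf_{m\ge1}\ \sup_\nu\frac{\mathbb E|\widetilde W_m-W_1(\mu,\nu)|}{w_\mu(n)}\ge1.$$

When $m=O(\log n)$, the projection misses shifts much larger than the floor. When $m\gg\log n$, it retains the entire floor. Appendix F gives the proof.

**Interpretation of Setting A.** False alarms alone are easy to suppress. By Lemma 1, subtracting all of $W_1(\mu^{(1)},\mu^{(2)})$ gives a statistic whose mean never exceeds the true shift.

A transfer guarantee, however, needs an *upper* bound on the shift. A certificate can replace $W_{1,d}$ in the four-term inequality at an additional failure probability $\delta$. For the Gaussian sources above, Theorem 2(b) shows that the resulting term is at least of order $(\log n)^{-r/2}$, with probability at least $1-\delta-o(1)$, even when $\nu=\mu$. It therefore eventually exceeds every channel that decays polynomially in $n$.

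## 7 Limitations and Scope

The lower bounds concern the Wasserstein term. They do not show that the excess risk of a fixed FNO class decays logarithmically, and they do not apply to class-dependent discrepancies. They also allow arbitrary targets, so parametric knowledge of $\nu$ can give faster rates.

Theorems 1 and 2 yield exact constants when the floor varies slowly, as in Theorem 3. They do not give sharp constants in fixed finite dimension. The asymptotics are governed by $\log n$, and we make no numerical claim at experimental sample sizes. The certificate is not claimed to be computationally efficient.

**Open problems.** The estimator $\widehat W$ needs no knowledge of the source, but the test does. We have not determined the exact detection radius when the source is unknown.

## Appendix: Constant-Level Derivations

### A. Bias Envelope and Self-Couplings

*Proof of Lemma 1.* Jensen's inequality gives $\mathbb E\,W_1(\mu_n,\nu_n)\ge W_1(\mu,\nu)$ and $v(n)\ge w_\mu(n)$.

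Couple each target draw optimally with a fresh source draw. This produces $\mu_n'$, independent of $\mu_n$, with $\mathbb E\,W_1(\mu_n',\nu_n)\le W_1(\mu,\nu)$. The triangle inequality then bounds the bias by $v(n)$.

An empirical measure is the average of the empirical measures of its $M$-point subsamples. Convexity therefore gives both $v(n)\le v(M)$ and $v(n)\le\mathbb E\,W_1(\mu_n,\mu_M')$.

Condition on the points of $\mu_M'$, and apply their assignment kernel independently to each point of $\mu_n$. The expected mean displacement is $W_1(\mu,\mu_M')$. The assigned indices are independent and uniform, so their empirical law has expected total variation distance at most $\frac12\sqrt{M/n}$ from uniform. Averaging over the codebook gives $v(n)\le w_\mu(M)+\frac D2\sqrt{M/n}$. ∎

*Proof of Lemma 2.* For source draws $X_1,\dots,X_n$, consider the measure
$$\frac1n\sum_{i=1}^nk(x,X_i)\,\mu(dx)\,\delta_{X_i}(dy).$$
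Its expected mass is $1-\theta$, and its expected cost is the double integral in the lemma. Its second marginal is at most $\mu_n$. Its first marginal has $\mu$-density $g_n$, with $\mathbb Eg_n(x)\le1$ and $\operatorname{Var}g_n(x)\le H/n$.

Divide the measure by $\max(1,g_n(x))$. This removes expected mass $\mathbb E\int(g_n-1)_+d\mu\le\sqrt{H/n}$ and leaves marginals dominated by $\mu$ and $\mu_n$. Complete it to a coupling, at cost at most $D$ per unit of missing mass. ∎

### B. Hidden Shift via Moment Matching

Constants in this section depend only on $\eta$. Put
$$k=\lceil4/\eta\rceil,\qquad\varepsilon=n^{-\eta/2},\qquad q_1=\varepsilon/n,\qquad q_0=\varepsilon q_1=n^{-1-\eta}.$$

*Step 1: Two laws for atom sizes.* Let $\ell_0,\dots,\ell_k$ be the values at $\varepsilon$ of the Lagrange polynomials for the nodes $0,\dots,k$. Then $\ell_i=\mathbf 1_{i=0}+O(\varepsilon)$. Every polynomial $P$ of degree at most $k$ satisfies $P(q_0)=\sum_i\ell_iP(iq_1)$. With $Z=\sum_i\ell_i^+=1+\sum_i\ell_i^-$, define
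$$\varrho_0=\frac1Z\sum_i\ell_i^+\delta_{iq_1},\qquad\varrho_1=\frac1Z\Big(\delta_{q_0}+\sum_i\ell_i^-\delta_{iq_1}\Big).$$
These are probability measures on $[0,kq_1]$ whose moments agree through order $k$. Also $\varrho_0\{0\}=1-O(\varepsilon)$ and $\varrho_1\{q_0\}=1-O(\varepsilon)$.

*Step 2: The priors.* For $\varrho\in\{\varrho_0,\varrho_1\}$, set
$$\tilde\nu=\varrho\{0\}\,\mu+\sum_{q>0}q\sum_{i=1}^{N_q}\delta_{Z_{q,i}},\qquad N_q\sim\mathrm{Poisson}(\varrho\{q\}/q),\quad Z_{q,i}\sim\mu.$$
The outer sum runs over the positive atoms of $\varrho$, and all variables are independent. The total mass $S$ has mean $1$ and variance at most $kq_1\le1/n$. Put $\nu=\tilde\nu/S$, with $\nu=\mu$ if $S=0$.

Write $\|\cdot\|$ for the variation norm. For any probability measure $\sigma$, we have $\|\nu-\tilde\nu\|=|S-1|\le\|\tilde\nu-\sigma\|$. Hence $W_1(\nu,\sigma)\le D\|\tilde\nu-\sigma\|$.

Under $\varrho_0$ we have $\mathbb E\|\tilde\nu-\mu\|=O(\varepsilon)$. Under $\varrho_1$, let $M=\lceil1/q_0\rceil$ and let $\mu_M$ be the empirical measure of $Z_{q_0,1},\dots,Z_{q_0,M}$. Then
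$$\mathbb E\|\tilde\nu-\mu_M\|\le q_0\mathbb E|N_{q_0}-M|+|Mq_0-1|+O(\varepsilon)=O(\varepsilon).$$
These estimates give the two distance bounds in Lemma 3.

*Step 3: Indistinguishability.* Given $\tilde\nu$, draw a Poisson process of intensity $4n\tilde\nu$. Group its points by the summand $\delta_{Z_{q,i}}$ that generated them, and treat points from $\varrho\{0\}\mu$ as singletons. By Poisson marking, the numbers of groups of sizes $j\ge1$ are independent Poisson variables with means
$$c_j(\varrho)=\frac{4n}{j!}\int e^{-4nq}(4nq)^{j-1}\varrho(dq).$$
Given these numbers, the group locations are independent with law $\mu$ under either prior.

The $i$th moments of $4nq$ under $\varrho_0$ and $\varrho_1$ agree for $i\le k$, and otherwise differ by at most $(4k\varepsilon)^i$. Expanding the exponential bounds the total variation distance between the two processes by
$$\sum_{j\ge1}|c_j(\varrho_0)-c_j(\varrho_1)|\le4n\sum_{i>k}\frac{(8k\varepsilon)^i}{i!}=O(n\varepsilon^{k+1})=O(1/n).$$

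The total number of points has mean $4n$ and variance at most $20n$. It is therefore at least $n$ except with probability $O(1/n)$. Given $\tilde\nu$ and this number, the points in random order are independent draws from $\nu$. Retaining the first $n$ proves Lemma 3. ∎

### C. The Codebook Certificate

By the law of large numbers, there are finitely many codebooks $(z_{q,i})_{i\le M}$, $q=1,\dots,Q$, whose empirical measures $\mu^q$ satisfy
$$\frac1Q\sum_qW_1(\mu,\mu^q)\le w_\mu(M)+\frac Dn,\qquad W_1\Big(\mu,\frac1Q\sum_q\mu^q\Big)\le\frac Dn.$$
Let $T_q$ be their assignment kernels, and define
$$c(x)=\frac1Q\sum_{q,i}T_q(x,i)\,d(x,z_{q,i}),\qquad\psi(x,y)=\frac MQ\sum_{q,i}T_q(x,i)T_q(y,i).$$
Then $0\le c\le D$ and $0\le\psi\le M$, and $\psi$ is positive semidefinite. Put $\Psi=\iint\psi\,d\nu\,d\nu$.

*Step 1: A deterministic bound.* Let $\chi_q^2$ be the chi-square divergence of $\nu T_q$ from the uniform law. Then $\Psi=1+Q^{-1}\sum_q\chi_q^2$. Moving $\nu$ onto codebook $q$ and correcting the weights costs at most the mean displacement plus $\frac D2\sqrt{\chi_q^2}$. Convexity and Jensen's inequality give
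$$W_1(\mu,\nu)\le\int c\,d\nu+\frac D2\sqrt{\Psi-1}+\frac Dn.\tag{3}$$
When $\nu=\mu$, we have $\Psi=1$ and $\int c\,d\mu\le w_\mu(M)+D/n$.

*Step 2: Estimation.* Let $\hat c$ be the mean of $c$ over the target sample. Let $\widehat\Psi$ be the mean of $\psi$ over pairs of distinct target indices.

Cauchy–Schwarz for the kernel $\psi$ gives $g(x):=\int\psi(x,y)\nu(dy)\le\sqrt{M\Psi}$. The variance formula for U-statistics therefore yields
$$\operatorname{Var}\widehat\Psi\le\frac4n\int g^2d\nu+\frac4{n^2}\iint\psi^2d\nu\,d\nu\le\frac{4\sqrt M\,\Psi^{3/2}}n+\frac{4M\Psi}{n^2}\le\frac{8\sqrt M}n\Psi^2.$$
By Chebyshev's inequality, with probability at least $1-\delta$,
$$|\widehat\Psi-\Psi|\le\xi\Psi,\qquad\Big|\hat c-\int c\,d\nu\Big|\le\frac D{\sqrt{n\delta}}.$$

Define
$$U=\hat c+\frac D{\sqrt{n\delta}}+\frac D2\Big(\frac{\widehat\Psi}{1-\xi}-1\Big)_+^{1/2}+\frac Dn.$$
On the event above, (3) gives $U\ge W_1(\mu,\nu)$. If $\nu=\mu$, then on the same event $\widehat\Psi/(1-\xi)-1\le4\xi$. This proves Lemma 4. ∎

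### D. The Gaussian Constant (Theorem 3)

*Step 1: A Gaussian self-coupling.* Put $b=1+r$. For large $J$, let $t=J^b/\Lambda$ and define $\rho_j\in(0,1)$ by
$$\frac{\rho_j}{1-\rho_j^2}=t\lambda_j.$$
Let $\pi$ couple $X,Y\sim\gamma$ with independent coordinate pairs of correlations $\rho_j$. Set
$$I_J=-\frac12\sum_j\log(1-\rho_j^2),\qquad V_J=2\sum_j\lambda_j(1-\rho_j),\qquad\phi(x)=\sum_j\frac{\rho_j}{2(1+\rho_j)}\Big(\frac{x_j^2}{\lambda_j}-1\Big).$$
All three series converge because $\rho_j\le t\lambda_j$. Note that $V_J=\mathbb E_\pi\|X-Y\|^2$ and $tV_J/2=\sum_j\rho_j/(1+\rho_j)$.

Since $\sum_j\rho_j^2<\infty$, Kakutani's theorem allows us to multiply the bivariate densities. This gives
$$\log\frac{d\pi}{d(\gamma\otimes\gamma)}(x,y)=I_J-\frac t2\big(\|x-y\|^2-V_J\big)+\phi(x)+\phi(y).\tag{4}$$

*Step 2: Asymptotics.* Let $\rho(u)$ solve $\rho/(1-\rho^2)=u^{-b}$. Dominated convergence and integration by parts give
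$$\frac{I_J}J\to-\frac12\int_0^\infty\log(1-\rho(u)^2)\,du=\int_0^1\Big(\frac\rho{1-\rho^2}\Big)^{1-1/b}d\rho=A_r,$$
$$\frac{tV_J}{2J}\to\int_0^\infty u^{-b}(1-\rho(u))\,du=\frac{A_r}r.$$
Thus $V_J\sim2\Lambda A_rJ^{-r}/r$. At $J=(\log n)/A_r$, this is $\kappa^2(\log n)^{-r}$.

Under $\pi$, each of the last three terms of (4) is centered, with variance at most $2\sum_j\rho_j/(1+\rho_j)=O(J)$. Each is therefore at most $J^{2/3}$ in absolute value with probability tending to one. Put $\mathcal S_J=\{x\in\mathcal S:|\phi(x)|\le J^{2/3}\}$, so that $\mu(\mathcal S_J)\to1$.

*Step 3: Lower bound.* Fix $\eta\in(0,1)$ and take $J=(\log n)/A_r$. Let $F$ be the set of pairs in $\mathcal S_J^2$ with $\|x-y\|^2\le(1-\eta)V_J$. On $F$, (4) is at least $(1+\eta/r-o(1))\log n$. Since $\pi(F)\le1$, we obtain $(\mu\otimes\mu)(F)=o(1/n)$.

In any coupling of $\mu$ and $\mu_n$, the mass moved by at most $\sqrt{(1-\eta)V_J}$ is bounded by
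$$\mu(\mathcal S_J^c)+\mu_n(\mathcal S_J^c)+\sum_{i=1}^n\mu\{x:(x,X_i)\in F\}.$$
This has expectation $o(1)$. Hence $w_\mu(n)\ge(1-o(1))\sqrt{(1-\eta)V_J}$.

*Step 4: Upper bound.* Now take $J=(1-\eta)(\log n)/A_r$. Let $E$ be the set of pairs in $\mathcal S_J^2$ with $\frac t2\big|\|x-y\|^2-V_J\big|\le J^{2/3}$, and define
$$k_1=\gamma(\mathcal S)\,\mathbf 1_E\,\frac{d\pi}{d(\gamma\otimes\gamma)}.$$
The measure $k_1\,\mu\otimes\mu=\pi|_E/\gamma(\mathcal S)$ has marginals at most $\mu$ and cost at most $(1+o(1))\sqrt{V_J}$. By (4), $k_1\le n^{1-\eta/2}$ for large $n$.

Let $f_\alpha$ be the Hermite coefficients of $\mathbf 1_{\mathcal S}$. Each $\rho_j\to1$ as $J\to\infty$, so Mehler's formula gives
$$\pi(\mathcal S\times\mathcal S)=\sum_\alpha f_\alpha^2\prod_j\rho_j^{\alpha_j}\to\gamma(\mathcal S).$$
The unmatched density $g(x)=1-\int k_1(x,y)\mu(dy)\in[0,1]$ therefore satisfies $\int g\,d\mu\to0$.

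We match this remainder locally. Under (G1), there are $N$-point sets whose mean squared distance from a $\gamma$-sample is $O((\log N)^{-r})$ (Luschgy & Pagès, 2004). Take $N=\lfloor n^{1/4}\rfloor$, and let $z(x)$ be the nearest point to $x$. For each Voronoi cell $Q$ with $m_Q:=\int_Qg\,d\mu\ge n^{-1/2}$, put $k_2(x,y)=g(x)g(y)/m_Q$ on $Q\times Q$. Put $k_2=0$ elsewhere.

Then $k_2\le n^{1/2}$, and its cost is at most
$$2\int g(x)\|x-z(x)\|\,\mu(dx)\le2\Big(\int g\,d\mu\Big)^{1/2}O\big(\sqrt{V_J}\big)=o\big(\sqrt{V_J}\big).$$
The kernel $k_1+k_2$ has row integrals at most one and missing mass at most $n^{-1/4}$. Lemma 2 gives $w_\mu(n)\le(1+o(1))\sqrt{V_J}$. Letting $\eta\downarrow0$ in Steps 3 and 4 proves the first claim.

*Step 5: Labels.* Dropping labels is 1-Lipschitz, so the lower bound persists. Let $\Pi_m$ project onto the first $m$ eigenvectors of $\gamma$. By (1) and compactness, for each $\varepsilon>0$ there is $m$ such that
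$$\|G^\star(x)-G^\star(y)\|\le\varepsilon\|x-y\|+C\|\Pi_m(x-y)\|,\qquad C=\sup_{h\in\mathcal H}\|h\|.$$
Since $\mathbb E_\pi\|\Pi_m(X-Y)\|^2\le m/t=o(V_J)$ and $\varepsilon$ is arbitrary, the label cost of $k_1$ is $o(\sqrt{V_J})$. The same holds for $k_2$ because $G^\star$ is Lipschitz. This proves the second claim. ∎

**Darcy labels.** Fix a mean-zero $f\in L^2$, and let $u_a$ be the mean-zero periodic solution of $-\nabla\cdot(e^a\nabla u_a)=f$. For a mean-zero $g$ with $\|g\|_{L^2}\le1$, let $z$ solve the equation with coefficient $e^{a'}$ and source $g$. Testing the equations gives
$$\langle u_a-u_{a'},g\rangle=\langle a'-a,\ \vartheta\,\nabla u_a\cdot\nabla z\rangle,\qquad\vartheta=\int_0^1e^{\tau a+(1-\tau)a'}d\tau.$$
For a positive continuous coefficient, the elliptic operator is an isomorphism between the mean-zero parts of $W^{1,4}$ and $W^{-1,4}$, by the classical $L^p$ theory (Giaquinta & Martinazzi, 2012, Chapter 7). Its inverse depends continuously on the coefficient in the uniform norm.

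The ball $\mathcal B$ is compact in $C(\mathbb T^2)$, and $L^2$ embeds compactly in $W^{-1,4}$. Both gradients thus range over relatively compact subsets of $L^4$. The products $\vartheta\,\nabla u_a\cdot\nabla z$ form a relatively compact subset of $L^2$, which proves (1).

### E. Worst-Case Sources and Sphere Packing (Theorem 4)

*Step 1: The largest floor.* We claim that, for $M\ge2$,
$$(1-n/M)\,p(M)\le\sup_\mu w_\mu(n)\le p(M)+2D(M/n)^{1/3}.\tag{5}$$
For the lower bound, take $\mu$ uniform on an optimal packing. At least $1-n/M$ of its mass is unsampled and must move by at least $p(M)$.

For the upper bound, we may assume $\mu$ is finitely supported, since $|w_\mu(n)-w_{\mu'}(n)|\le2W_1(\mu,\mu')$. Among the kernels allowed in Lemma 2 that vanish when $d(x,y)>p(M)$, choose one of maximal mass. Let $E$ be the set of support points whose row integral is less than one.

Maximality forces $k(x,y)=H$ whenever $x,y\in E$ and $d(x,y)\le p(M)$. Each closed ball of radius $p(M)$ centered in $E$ therefore meets $E$ in mass less than $1/H$. A maximal subset of $E$ with mutual distances greater than $p(M)$ has fewer than $M$ points, and its balls cover $E$. Hence $\theta\le\mu(E)\le M/H$. Taking $H=M^{2/3}n^{1/3}$ proves (5).

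Theorem 1 with $\eta/2$ in place of $\eta$ now gives (2), because $\widehat W$ does not depend on $\mu$.

*Step 2: Reduction to ellipsoids.* Put $\beta=s/2$. The ball $\mathcal B$ is an ellipsoid with nonincreasing semi-axes $\alpha_j\sim B_x(\pi/j)^\beta$. The classical entropy estimate for Sobolev balls states that $p(n)\asymp(\log n)^{-\beta}$ (Birman & Solomjak, 1967). Thus (2) gives $\mathcal M_n\asymp\omega_n$. Using monotonicity of $p$ and letting $\eta\downarrow0$, it also gives
$$c_s=\tfrac12\limsup_np(n)/\omega_n.$$

Let $E_m\subset\mathbb R^m$ be the ellipsoid formed by the first $m$ axes, and put $L_{m,n}=(n^{-1}\prod_{j\le m}\alpha_j)^{1/m}$. If $m\sim\zeta(\log n)/\beta$ for a fixed $\zeta>0$, Stirling's formula gives
$$L_{m,n}/\omega_n\to\zeta^{-\beta}e^{\beta(1-1/\zeta)}\le1,\tag{6}$$
with equality at $\zeta=1$.

*Step 3: From packings to the ball.* Take a nearly optimal packing of $\mathbb R^m$ by balls of diameter $\varepsilon$. Averaged over translations, the number of centers in $E_m$ is arbitrarily close to $\Delta_m\prod_{j\le m}(2\alpha_j/\varepsilon)$. Therefore
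$$p(n)\ge2\Delta_m^{1/m}L_{m,n}.$$
The choice $m=\lfloor(\log n)/\beta\rfloor$ runs through all large integers. By (6), $c_s\ge\Theta$. Since $\Delta_m\ge2^{-m}$, we also have $p(n)\ge(1-o(1))\omega_n$.

*Step 4: From the ball to packings.* Fix $\eta\in(0,1/4)$ and take $m=\lceil\eta^{-1/\beta}(\log n)/\beta\rceil$, so that $\alpha_m\sim\eta\omega_n$. Projecting an optimal $n$-point packing of $\mathcal B$ gives an $n$-point set $P\subset E_m$ with separation at least
$$\varepsilon=\min\{p(n)-2\alpha_m,\ 3\omega_n\},$$
which is positive for large $n$.

Let $\mathbb B$ be the Euclidean unit ball and $\Omega=E_m+\varepsilon\mathbb B$. Place copies of $P$ at the points $y$ of a Poisson process of intensity $1/\operatorname{vol}\Omega$. Keep $y+x$, for $x\in P$, only if it lies in no $y'+\Omega$ with $y'\ne y$. Each point is kept with probability $1/e$, and the kept points are $\varepsilon$-separated. Hence
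$$\Delta_m\ge\frac{n\operatorname{vol}(\frac\varepsilon2\mathbb B)}{e\operatorname{vol}\Omega}.$$

Comparing support functions shows that $\Omega$ lies in the ellipsoid with squared semi-axes $(1+\eta)(\alpha_j^2+\varepsilon^2/\eta)$. Using $1+x\le e^x$ and $\varepsilon\le3\omega_n$, we obtain
$$\varepsilon\le2(e\Delta_m)^{1/m}\sqrt{1+\eta}\;L_{m,n}\exp\Big(\frac1{2m}\sum_{j\le m}\frac{9\omega_n^2}{\eta\alpha_j^2}\Big).$$
The argument of the exponential tends to $9/(2\eta^3(s+1))$ as $n\to\infty$. For large $s$, (6) shows that the right side is eventually below $3\omega_n$, so $\varepsilon=p(n)-2\alpha_m$. It follows that
$$c_s\le\Theta\sqrt{1+\eta}\,\exp\Big(\frac9{2\eta^3(s+1)}\Big)+\eta.$$
Let $s\to\infty$ and then $\eta\downarrow0$. ∎

### F. The PCA Proxy (Proposition 1)

Fix $A>1$ and put $m_0=\lceil A\log n\rceil$.

*Case $m<m_0$.* Since $P_m$ has rank $m$, one of the first $4m$ principal unit directions $e$ of $\mathcal B$ satisfies $\mathbb E\|P_me\|^2\le1/4$. Let $\nu$ be the translate of $\mu$ by $\tau e$, where $\tau=\alpha_{4m}/2$. By (G2), $\nu$ is supported in $\mathcal B$, and $W_1(\mu,\nu)=\tau$.

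Couple the samples from the two targets $\mu$ and $\nu$ by this translation. Their proxies differ by at most $\tau\,\mathbb E\|P_me\|\le\tau/2$ in mean, while the true distances differ by $\tau$. At one of these targets the risk is at least $\tau/4\ge c_A(\log n)^{-s/2}$. Since $r>s$, this eventually exceeds $w_\mu(n)$.

*Case $m\ge m_0$.* Take $\nu=\mu$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu$, and let $\bar X$ and $\widehat\Sigma$ be their empirical versions. Boundedness gives $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}=O(n^{-1/2})$. With $\Pi=\Pi_{m_0}$ as in Appendix D,
$$\operatorname{tr}((I-\Pi)\Sigma)\le\gamma(\mathcal S)^{-1}\sum_{j>m_0}\lambda_j\le Cm_0^{-r}.$$

Consider the map $x\mapsto\bar x+P_m(x-\bar x)$. By optimality of PCA, its mean squared displacement on the source sample is at most
$$\operatorname{tr}((I-\Pi)\widehat\Sigma)+\|\bar X-\bar x\|^2.$$
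On the independent target sample, the conditional mean squared displacement is at most
$$\operatorname{tr}((I-P_{m_0})\Sigma)\le\operatorname{tr}((I-\Pi)\Sigma)+\sqrt{2m_0}\,\|\widehat\Sigma-\Sigma\|_{\rm HS}.$$
Both have expectation at most $Cm_0^{-r}+O(\sqrt{m_0/n})$. The triangle inequality, Lemma 1, and Theorem 3 give, uniformly in $m\ge m_0$,
$$\mathbb E\widetilde W_m\ge v(n)-C'm_0^{-r/2}-o(w_\mu(n))\ge\big(1-C''A^{-r/2}-o(1)\big)w_\mu(n).$$
The constant $C''$ does not depend on $A$. Letting $A\to\infty$ completes the proof. ∎
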